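# Exact identification of high-dimensional multiaffine relations when every sample contains outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fixed proportion of the readings of many sensors is wrong, there may be no clean sample at all. Existing identification guarantees then require exact regressors or low-rank data. We study unknown multiaffine relations with $n$ white inputs, where an adversary may corrupt both inputs and outputs. We give a polynomial-time alternating algorithm that converges to the true model and the true data without an initial guess. For bilinear relations, it tolerates a constant fraction of outliers in every sample and every sensor, independently of the dimension. For any higher fixed degree, it tolerates a constant fraction of wrong outputs and order $\sqrt n$ wrong inputs per sample. The model must have bounded gain and satisfy a redundancy condition that is necessary for stable correction even when the model is known. Dense random models satisfy both requirements, although their data obey no linear relation.

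## 1 Introduction

In Errors-In-Variables (EIV) identification, both the inputs and the outputs of a model are measured with errors (Söderström, 2018). Brouillon, Dörfler and Ferrari-Trecate (2024) formulate such problems as likelihood maximization with multiaffine residuals, and use heavy-tailed distributions to resist outliers. Their algorithm alternates between reweighted least-squares updates of the parameters and of the latent variables. Their optimality bound assumes that the likelihood has a single critical point, and the resistance to outliers is shown by simulation. This leaves open whether the true model can be recovered at polynomial cost when the dimension is high and a fixed proportion of the readings is wrong.

With a thousand sensors, an error rate of one percent can put ten outliers in every sample. The available guarantees handle outliers under one of four restrictions.

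- **The model is known**, as in decoding and secure state estimation (Candès and Tao, 2005; Fawzi et al., 2014).
- **The regressors are exact**, and the attacks enter as disturbances (Zhang et al., 2025; Kim and Lavaei, 2026).
- **Many samples are entirely clean** (Tran and Ward, 2017; Klivans et al., 2018).
- **The data have low rank**, as in robust principal component analysis (Candès et al., 2011; Kong et al., 2023). For rank $r$ and adversarial positions, the classical results tolerate a fraction of order at most $1/r$ (Chandrasekaran et al., 2011; Netrapalli et al., 2014).

A nonlinear relation can be made linear by lifting the data to monomials (Ongie et al., 2017; Fan and Chow, 2020), but the lifted data have little redundancy. A bilinear model with $n$ inputs and $n$ outputs gives only $n$ linear equations, while one wrong input can spoil order $n$ monomials.

We make three contributions. First, we give a polynomial-time algorithm that identifies an unknown bilinear relation and corrects all its samples under a constant fraction of adversarial outliers. To our knowledge, this is the first such guarantee for dense nonlinear relations. Second, we treat multiaffine relations of every fixed degree, with order $\sqrt n$ wrong inputs per sample. Third, we show that our redundancy assumption is necessary for stable correction of a constant fraction of errors, and that dense random models satisfy it.

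We use the sum-of-squares approach to robust estimation (Kothari et al., 2018; Hopkins and Li, 2018; Klivans et al., 2018), the fourth-moment certificates of Barak et al. (2012), and the row-and-column thresholding of Yi et al. (2016). A direct use of these tools would require certifying the curvature of the model, which is a tensor norm. For random tensors, the known certificates lose a power of $n$ (Hopkins et al., 2015). The main new step is an argument in which the bilinear curvature acts only on second moments, for which the relaxation is exact.

Section 2 sets up the problem, and Section 3 gives the algorithm and the main theorem. The proof is in Section 4, followed by applications in Section 5 and conclusions in Section 6.

### 1.1 Preliminaries and notations

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The Jacobian of a map $F$ is $\nabla F$, and $\partial_S=\prod_{i\in S}\partial/\partial u_i$. The average over $t=1,\dots,T$ is $\operatorname{av}_t$. For $A\in\mathbb R^{d\times T}$ with columns $a_t$, let

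$$
\|A\|_{\rm rms}^2=\operatorname{av}_t\|a_t\|^2,\qquad
\|A\|_{\rm col}^2=\frac{\operatorname{av}_t\|a_t\|_1^2}{d},\qquad
\|A\|_{\rm row}^2=\sum_{i=1}^d\big(\operatorname{av}_t|A_{it}|^{4/3}\big)^{3/2}.
$$

These norms are monotone in the absolute values of the entries. If at most a fraction $\beta\le1$ of each row and column is nonzero, Hölder's inequality gives

$$
\max\{\|A\|_{\rm col},\|A\|_{\rm row}\}\le\beta^{1/4}\|A\|_{\rm rms}. \tag{1}
$$

**Definition 1 (Multiaffine map).** Let $\phi(u)\in\mathbb R^p$ list the monomials $u^S=\prod_{i\in S}u_i$ with $|S|\le k$. A multiaffine map of degree at most $k$ is a map $F(u)=\Theta\phi(u)$ with $\Theta\in\mathbb R^{m\times p}$.

This class contains every map that is affine in each of $k$ blocks of variables. The blocks need not be known.

To represent products of such maps, let $\chi_0(z)=1$, $\chi_1(z)=z$ and $\chi_2(z)=z^2-1$. The vector $\psi(u)$ lists the products $\prod_i\chi_{\alpha_i}(u_i)$ with $\alpha\in\{0,1,2\}^n$ and $\sum_i\alpha_i\le2k-1$. It contains $\phi(u)$. Its entries span the polynomials of total degree at most $2k-1$ and degree at most two in each variable.

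For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. The Cauchy–Schwarz inequality holds in this sense. If $0\preceq f\preceq g$, then $f^2\preceq g^2$.

**Definition 2 (Pseudo-expectation).** Consider a system of polynomial equations $e_j=0$. A pseudo-expectation of degree $2\ell$ for this system is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2\ell$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$ and $\tilde{\mathbb E}[fe_j]=0$ whenever the degrees permit.

These conditions form a semidefinite program (SDP), of polynomial size for fixed $\ell$ (Lasserre, 2001). Evaluation at a real solution of the system is a pseudo-expectation. For a vector or matrix $f$ of polynomials of degree at most $\ell$, write $[\![f]\!]=(\tilde{\mathbb E}\|f\|_F^2)^{1/2}$. This is a seminorm, and

$$
\tilde{\mathbb E}\langle f,g\rangle\le[\![f]\!]\,[\![g]\!],\qquad \|\tilde{\mathbb E}f\|_F\le[\![f]\!]. \tag{2}
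$$

We follow the usual convention of counting the solution of a polynomial-size SDP as a polynomial-time operation.

## 2 Problem statement

Fix an integer $k\ge2$ and constants $b,L\ge1$ and $\gamma\in(0,1]$. An unknown multiaffine map $F=\Theta\phi$ relates inputs $u_t\in\mathbb R^n$ to outputs $y_t=F(u_t)\in\mathbb R^m$. Let $d=n+m$, and let $X\in\mathbb R^{d\times T}$ have columns $x_t=(u_t,y_t)$. We observe

$$
Z=X+E+N,
$$

where $E$ contains outliers and $N$ is dense noise. The task is to recover $\Theta$ and $X$.

**Example 1 (Bilinear EIV identification).** One-step experiments on the system $z^+=Az+Bw+\sum_jw_jA_jz$ have this form, with $u=(z,w)$, $y=z^+$ and $k=2$. The readings of the initial state, the control and the next state may all be wrong.

**Assumption 1 (White inputs).** The entries of $u_1,\dots,u_T$ are independent, have mean zero and variance one, and lie in $[-b,b]$. Their distributions are otherwise unknown.

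**Assumption 2 (Bounded gain).** We have $\|F(0)\|\le L\sqrt n$, and $\|\nabla F(u)\|\le L$ whenever $\|u\|\le2b\sqrt n$.

**Assumption 3 (Redundancy).** For every $t$ and every $v\in\mathbb R^n$, the tangent vector $w=(v,\nabla F(u_t)v)$ satisfies $\|w\|_1\ge\gamma\sqrt d\,\|w\|$.

Assumption 3 says that the state of the model cannot change through a few sensors alone. It is needed even if there is nothing to identify.

**Proposition 1.** *Let $\sigma d$ be a positive integer. Suppose that a decoder $\mathcal D$, which may depend on $F$, satisfies $\|\mathcal D(x+e+z)-x\|\le G\|z\|$ for all $z$, all $e$ with at most $\sigma d$ nonzero entries, and all $x=(u,F(u))$ with $\|u\|\le2b\sqrt n$. Then Assumption 3 holds with $\gamma=\sqrt\sigma/G$.*

*Proof.* Take two such points $x,x'$, and let $I$ index the $\sigma d$ largest entries of $x-x'$ in absolute value. Consider the vector equal to $x'$ on $I$ and to $x$ elsewhere. It is a sparse corruption of $x$, so it is decoded to $x$. It is also a noisy version of $x'$. Hence

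$$
\|x-x'\|\le G\|(x-x')_{I^c}\|\le G\|x-x'\|_1/\sqrt{\sigma d}.
$$

Set $x=x_t$ and let $x'$ tend to $x_t$ along any tangent direction. ∎

The outlier budget depends on a constant $\varepsilon>0$, chosen below. Set $s_y=\lfloor\varepsilon m\rfloor$, $s_T=\lfloor\varepsilon T\rfloor$ and

$$
\begin{cases}
s_u=\lfloor\varepsilon n\rfloor,\quad \|\cdot\|_*=\|\cdot\|, & k=2,\\
s_u=\lfloor\varepsilon\sqrt n\rfloor,\quad \|\cdot\|_*=\|\cdot\|_1, & k\ge3.
\end{cases}
$$

**Assumption 4 (Errors).** Each column of $E$ has at most $s_u$ nonzero input entries and $s_y$ nonzero output entries. Each row has at most $s_T$ nonzero entries. The noise satisfies $\|N\|_{\rm rms}\le\nu$, and the input part of each of its columns has $\|\cdot\|_*$-norm at most $\varepsilon\sqrt n$.

The positions and values of the outliers are otherwise arbitrary. They may depend on the model and on all the data.

The algorithm also draws test points $g_1,\dots,g_T$, independent and uniform on $\{-b,b\}^n$. Randomness enters the analysis only through the following lemma, which is proved in the Appendix.

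**Lemma 1 (Excitation).** *There are constants $K\ge1$ and $C_0$, depending only on $k$ and $b$, with the following property. Under Assumption 1, if $T\ge C_0d^{4k-2}\log d$, then with probability at least $1-1/d$:*

*(a) $\frac12I\preceq\operatorname{av}_t\phi(u_t)\phi(u_t)^\top\preceq2I$;*

*(b) $\operatorname{av}_t\langle c,\psi(u_t)\rangle^4\preceq K\|c\|^4$ as polynomials in $c$;*

*(c) if $k=2$, every multiaffine $P:\mathbb R^n\to\mathbb R^m$ of degree at most two satisfies $\operatorname{av}_t\|\nabla P(u_t)\|\le2\operatorname{av}_t\|\nabla P(g_t)\|$.*

## 3 Identification algorithm

Let $r=\sqrt{n/k}$ and $C_1=74KL$. The constant $\eta\in(0,1/(4\sqrt k)]$ is fixed in Lemma 5 and depends only on $k,b,L,\gamma$. We set

$$
\varepsilon=\eta^4/(48b^2). \tag{3}
$$

The algorithm maintains an estimate $\hat X$ and an error level $\delta$, and alternates between three steps.

**Repair.** Rank the entries of $|Z-\hat X|$, breaking ties arbitrarily. Mark an input entry if it is among the $2s_u$ largest input entries of its column and among the $2s_T$ largest entries of its row. Mark output entries in the same way, using $s_y$. Replace the marked entries of $Z$ by those of $\hat X$, and clip all inputs to $[-b,b]$. Call the result $\tilde X$, with columns $(\tilde u_t,\tilde y_t)$.

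**Fit.** Find $\hat F=\hat\Theta\phi$ such that

$$
\operatorname{av}_t\|\tilde y_t-\hat F(\tilde u_t)\|^2\le4L^2\delta^2 \tag{4}
$$

and, for all $t$,

$$
\begin{cases}
\|\nabla\hat F(\tilde u_t)\|\le L\ \text{ and }\ \|\nabla\hat F(g_t)\|\le L, & k=2,\\
\|\partial_S\nabla\hat F(\tilde u_t)\|\le Lr^{-|S|}\ \text{ for all }|S|\le k-1, & k\ge3.
\end{cases} \tag{5}
$$

**Correct.** Introduce indeterminate inputs $u'_t$ and parameters $\Theta'$, and let $X'$ have columns $(u'_t,\Theta'\phi(u'_t))$. With auxiliary square matrices $W_1,W_2$ and auxiliary scalars $w$, consider the equations

$$
\operatorname{av}_t\phi(u'_t)\phi(u'_t)^\top+W_1W_1^\top=2I, \tag{6a}
$$

$$
\operatorname{av}_t\langle c,\psi(u'_t)\rangle^4+\|W_2c^{[2]}\|^2=K\|c\|^4, \tag{6b}
$$

$$
\|\Theta'-\hat\Theta\|_F^2+w_0^2=C_1^2\delta^2. \tag{6c}
$$

Here $c^{[2]}$ lists the quadratic monomials of $c$, and (6b) is imposed coefficient by coefficient in $c$. For every $t$, encode $\|u'_t-\tilde u_t\|_*\le\eta\sqrt n$ by

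$$
\begin{cases}
\|u'_t-\tilde u_t\|^2+w_t^2=\eta^2n, & k=2,\\[2pt]
u'_{it}-\tilde u_{it}=(w^+_{it})^2-(w^-_{it})^2,\quad \sum_i\big[(w^+_{it})^2+(w^-_{it})^2\big]=\eta\sqrt n, & k\ge3.
\end{cases} \tag{6d}
$$

Find a pseudo-expectation of degree $16k$ for (6) such that

$$
\tilde{\mathbb E}\|X'-\tilde X\|_{\rm rms}^2\le\delta^2,\qquad
\|\tilde{\mathbb E}X'-\tilde X\|_{\rm col}\le\eta\delta,\qquad
\|\tilde{\mathbb E}X'-\tilde X\|_{\rm row}\le\eta\delta, \tag{7}
$$

and set $\hat X=\tilde{\mathbb E}X'$.

> **Algorithm 1**
>
> **Require:** measurements $Z$ and a noise bound $\nu>0$.
>
> 1. Set $\hat X\leftarrow0$ and $\delta\leftarrow\max\{18Lb\sqrt n,\ 6\nu/\eta\}$.
> 2. While $\delta\ge6\nu/\eta$, run Repair, Fit and Correct, and then set $\delta\leftarrow\delta/2$.
> 3. Return $\hat\Theta$ and $\hat X$.

The Fit step produces a model that is about as accurate as the current data, and the improvement comes from the Correct step. By (6b), a low-degree polynomial of the candidate inputs cannot be concentrated on a few instants. The outliers of each sensor are concentrated in this way, so a change of model cannot absorb them.

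Both steps are SDPs, since spectral norms and $\ell_q$ norms with rational $q$ are semidefinite representable. For $T$ as in Lemma 1, their size is $T^{O(k)}$.

**Theorem 1 (Global recovery).** *Let Assumption 1 hold and let $T\ge C_0d^{4k-2}\log d$. With probability at least $1-1/d$, the following holds simultaneously for all $F$, $E$, $N$ and $\nu>0$ satisfying Assumptions 2–4. Every program in Algorithm 1 is feasible, the algorithm stops after at most $1+\log_2\max\{1,3Lb\sqrt n/\nu\}$ iterations, and*

$$
\|\hat\Theta-\Theta\|_F+\|\hat X-X\|_{\rm rms}\le C\nu .
$$

*The constants $\varepsilon>0$ and $C$ depend only on $k,b,L,\gamma$.*

When $N=0$, any $\nu>0$ is allowed, so the iterates converge geometrically to the exact model and data. For $k=2$, the tolerated number of outliers is proportional to the number of readings, which is the best possible order.

## 4 Error bounds for one iteration

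Throughout this section, the inputs lie in $[-b,b]^n$, and Assumptions 2–4 and the conclusions of Lemma 1 hold.

We first note a consequence of multiaffinity. The average of $\zeta^S\nabla F(u+r\zeta)$ over sign vectors $\zeta$ supported on $S$ equals $r^{|S|}\partial_S\nabla F(u)$. Since $\|r\zeta\|\le\sqrt n$ for $|S|\le k$, Assumption 2 gives

$$
\|\partial_S\nabla F(u)\|\le Lr^{-|S|}\qquad\text{for }u\in[-b,b]^n,\ |S|\le k-1. \tag{8}
$$

### 4.1 Repairing the data

**Lemma 2.** *If $\|\hat X-X\|_{\rm rms}\le\delta/6$ and $\nu\le\eta\delta/6$, the repaired data satisfy*

$$
\|\tilde X-X\|_{\rm rms}\le\delta,\qquad
\max\{\|\tilde X-X\|_{\rm col},\|\tilde X-X\|_{\rm row}\}\le\eta\delta,\qquad
\max_t\|\tilde u_t-u_t\|_*\le\eta\sqrt n. \tag{9}
$$

*Proof.* Let $A=\hat X-X$. Outside the support of $E$, we have $Z-\hat X=N-A$.

Consider the input or output part of a column, with outlier budget $s$. Suppose that an outlier is not among its $2s$ largest entries of $|Z-\hat X|$. At least $s$ of those entries are not outliers. The squared value of $Z-\hat X$ at the outlier is therefore at most $1/s$ times the squared norm of that part of $N-A$. There are at most $s$ such outliers. The same argument applies to rows, so the restriction of $Z-\hat X$ to the unmarked outliers has rms norm at most $\sqrt2\|N-A\|_{\rm rms}$.

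Let $\Omega$ be the union of the marked entries and the support of $E$. Clipping does not increase any entrywise error. Hence, the restriction of $\tilde X-X$ to $\Omega$ has rms norm at most

$$
\|A\|_{\rm rms}+\sqrt2\,(\|A\|_{\rm rms}+\nu)\le3\|A\|_{\rm rms}+2\nu\le5\delta/6.
$$

Outside $\Omega$, the errors are bounded entrywise by $|N|$. This proves the first inequality.

The set $\Omega$ occupies at most a fraction $3\varepsilon$ of each row and column. By (1) and (3), the column and row norms are at most $(3\varepsilon)^{1/4}\delta+\nu\le\eta\delta$.

Finally, each column has at most $3s_u$ input entries in $\Omega$, each with error at most $2b$. Thus $\|\tilde u_t-u_t\|_*/\sqrt n$ is at most $2b\sqrt{3\varepsilon}+\varepsilon$ if $k=2$, and at most $6b\varepsilon+\varepsilon$ otherwise. Both are at most $\eta$. ∎

### 4.2 Fitting the model

The adversary can make the matrix of observed regressors singular, so (4) alone does not control $\hat\Theta$. The constraints (5) transfer the fit from the observed inputs to the unobserved true ones.

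**Lemma 3.** *If (9) holds, the Fit step is feasible, and every solution satisfies $\|\hat\Theta-\Theta\|_F\le C_1\delta$.*

*Proof.* The true map satisfies (4) by (9) and Assumption 2. It satisfies (5) by (8). For any solution, $P=\hat F-F$ therefore satisfies

$$
\big(\operatorname{av}_t\|P(\tilde u_t)\|^2\big)^{1/2}\le4L\delta. \tag{10}
$$

We claim that, outside a set $\mathcal B$ of at most $T/(16K)$ samples,

$$
\|P(u_t)-P(\tilde u_t)\|\le33KL\,\|u_t-\tilde u_t\|. \tag{11}
$$

If $k=2$, Lemma 1(c) and (5) give $\operatorname{av}_t\|\nabla P(u_t)\|\le4L$. By Markov's inequality, $\|\nabla P(u_t)\|\le64KL$ outside a set of the stated size. Since $P$ is quadratic,

$$
P(u_t)-P(\tilde u_t)=\tfrac12\big(\nabla P(u_t)+\nabla P(\tilde u_t)\big)(u_t-\tilde u_t).
$$

Together with $\|\nabla P(\tilde u_t)\|\le2L$, this proves (11).

If $k\ge3$, use the expansion $\nabla P(\tilde u_t+v)=\sum_Sv^S\partial_S\nabla P(\tilde u_t)$. For $\|v\|_1\le\eta\sqrt n$, its norm is at most $2L\sum_{j\ge0}(\eta\sqrt k)^j\le4L$. By (9), this covers the segment from $\tilde u_t$ to $u_t$, so (11) holds for every $t$.

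For a component of $P$ with coefficient vector $c$, Cauchy–Schwarz and Lemma 1(b) give

$$
\frac1T\sum_{t\in\mathcal B}\langle c,\phi(u_t)\rangle^2\le\Big(\frac1{16K}\Big)^{1/2}\big(K\|c\|^4\big)^{1/2}=\frac{\|c\|^2}4 .
$$

Subtracting this from the lower bound in Lemma 1(a) and summing over the components yields

$$
\frac14\|\hat\Theta-\Theta\|_F^2\le\frac1T\sum_{t\notin\mathcal B}\|P(u_t)\|^2\le(4L+33KL)^2\delta^2,
$$

where the last step uses (9), (10) and (11). ∎

### 4.3 Correcting the samples

The next lemma linearizes the true model under the pseudo-expectation. For $k=2$, it makes no claim about the mean square of the Taylor remainder, which would require a tensor certificate. It bounds only the mean of the remainder and the variation of the Jacobian on a fixed vector.

**Lemma 4.** *Let (9) hold, and let $\tilde{\mathbb E}$ be a pseudo-expectation of degree $16k$ for (6). Set $v_t=u'_t-u_t$ and $C_2=4\sqrt k\,L$. For every $t$ and every constant vector $a\in\mathbb R^n$,*

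$$
\big\|\tilde{\mathbb E}\big[F(u'_t)-F(u_t)-\nabla F(u_t)v_t\big]\big\|\le C_2\eta\,[\![v_t]\!], \tag{12}
$$

$$
[\![(\nabla F(u'_t)-\nabla F(u_t))a]\!]\le C_2\eta\,\|a\|. \tag{13}
$$

*Proof.* We drop the index $t$.

*Case $k=2$.* The matrix $H(v)=\nabla F(u+v)-\nabla F(u)$ is linear in $v$ and equals $\frac12(\nabla F(v)-\nabla F(-v))$. Assumption 2 gives $\|H(z)\|\le L\|z\|/\sqrt n$ for every real vector $z$.

The matrix $\tilde{\mathbb E}[vv^\top]$ is positive semidefinite, so it equals $\sum_jz_jz_j^\top$ for some real vectors $z_j$. By (6d) and (9),

$$
\sum_j\|z_j\|^2=[\![v]\!]^2\le4\eta^2n .
$$

The Taylor remainder $\frac12H(v)v$ and the polynomial $\|H(v)a\|^2$ are both homogeneous quadratics in $v$. Therefore

$$
\big\|\tilde{\mathbb E}\,\tfrac12H(v)v\big\|=\tfrac12\Big\|\sum_jH(z_j)z_j\Big\|\le\frac{L[\![v]\!]^2}{2\sqrt n}\le L\eta[\![v]\!],
$$

$$
\tilde{\mathbb E}\|H(v)a\|^2=\sum_j\|H(z_j)a\|^2\le4L^2\eta^2\|a\|^2 .
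$$

*Case $k\ge3$.* We compute modulo the equations (6d), in degree at most $4k$. Write $v_i=v_i^+-v_i^-$, where

$$
v_i^\pm=(w_i^\pm)^2+\max\{\pm(\tilde u_i-u_i),0\}.
$$

These polynomials are sums of squares, and $\sum_i(v_i^++v_i^-)$ equals a constant that is at most $2\eta\sqrt n$. For $\tau\in[0,1]$, Taylor expansion gives

$$
\nabla F(u+\tau v)-\nabla F(u)=\sum_\omega\pi_\omega M_\omega .
$$

Here $\omega$ consists of a nonempty set $S$ with $|S|\le k-1$ and a sign for each of its elements, and

$$
\pi_\omega=r^{-|S|}\prod_{i\in S}v_i^\pm,\qquad M_\omega=\pm(\tau r)^{|S|}\partial_S\nabla F(u).
$$

Each $\pi_\omega$ is a sum of squares, and $\|M_\omega\|\le L$ by (8). Thus $z^\top M_\omega^\top M_{\omega'}z\preceq L^2\|z\|^2$ for every vector $z$ of polynomials, and

$$
\Big\|\sum_\omega\pi_\omega M_\omega z\Big\|^2\preceq L^2\Big(\sum_\omega\pi_\omega\Big)^2\|z\|^2 .
$$

Moreover,

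$$
0\preceq\sum_\omega\pi_\omega\preceq\sum_{j=1}^{k-1}\Big(\frac1r\sum_i(v_i^++v_i^-)\Big)^j .
$$

The right-hand side equals a constant that is at most $\sum_{j\ge1}(2\eta\sqrt k)^j\le4\eta\sqrt k$. For $z$ of degree at most one, it follows that

$$
[\![(\nabla F(u+\tau v)-\nabla F(u))z]\!]\le C_2\eta[\![z]\!].
$$

Taking $z=a$ and $\tau=1$ gives (13). Taking $z=v$, applying (2) and integrating over $\tau$ gives (12). ∎

**Lemma 5 (Contraction).** *There is a choice of $\eta$, depending only on $k,b,L,\gamma$, with the following property. If (9) holds and $\|\hat\Theta-\Theta\|_F\le C_1\delta$, then the Correct step is feasible, and every solution satisfies $\|\tilde{\mathbb E}X'-X\|_{\rm rms}\le\delta/12$.*

*Proof.* By Lemma 1(a,b) and the hypotheses, the assignment $u'_t=u_t$, $\Theta'=\Theta$ extends to a real solution of (6). Evaluation at this solution satisfies (7), so the step is feasible.

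Now take any solution. Let $A=\tilde{\mathbb E}X'-X$, with columns $a_t$. This is a matrix of real numbers. Let $\Gamma=\Theta'-\Theta$, which is a matrix of polynomials. From (2), (6c), (7) and (9),

$$
\|A\|_{\rm rms}\le2\delta,\quad
\|A\|_{\rm col},\|A\|_{\rm row}\le2\eta\delta,\quad
\operatorname{av}_t[\![v_t]\!]^2\le4\delta^2,\quad
[\![\Gamma]\!]\le2C_1\delta. \tag{14}
$$

Define

$$
J(u)=[-\nabla F(u),\ I],\qquad \rho^2=\operatorname{av}_t\|J(u_t)a_t\|^2 .
$$

Since $\|J(u_t)\|\le2L$, we have $\rho\le4L\delta$. We show that $\rho$ is in fact much smaller than $\delta$.

*Step 1: expressing the residual through the parameter error.* The output part of the $t$-th column of $X'$ is $F(u'_t)+\Gamma\phi(u'_t)$. Hence

$$
J(u_t)a_t=\tilde{\mathbb E}[\Gamma\phi(u'_t)]+\tilde{\mathbb E}\big[F(u'_t)-F(u_t)-\nabla F(u_t)v_t\big].
$$

Take the inner product with the constant vector $J(u_t)a_t$ and average over $t$. By (2), (12) and (14),

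$$
\rho^2\le\tilde{\mathbb E}\langle\Gamma,B\rangle+2C_2\eta\delta\rho\le2C_1\delta[\![B]\!]+8LC_2\eta\delta^2, \tag{15}
$$

where $B=\operatorname{av}_tJ(u_t)a_t\,\phi(u'_t)^\top$. Split this matrix as $B=B_1+B_2$, with

$$
B_1=\operatorname{av}_tJ(u'_t)a_t\,\phi(u'_t)^\top,\qquad
B_2=\operatorname{av}_tq_t\,\phi(u'_t)^\top,\qquad
q_t=(J(u_t)-J(u'_t))a_t .
$$

*Step 2: bounding $B_2$.* We have

$$
\|B_2\|_F^2=\operatorname{av}_t\langle B_2\phi(u'_t),q_t\rangle
\preceq\tfrac14\operatorname{av}_t\|B_2\phi(u'_t)\|^2+\operatorname{av}_t\|q_t\|^2 .
$$

By (6a), the pseudo-expectation of the first term on the right is at most $\frac12[\![B_2]\!]^2$. Because $a_t$ is constant, (13) applies to $q_t$. Therefore

$$
[\![B_2]\!]\le\big(2\operatorname{av}_t[\![q_t]\!]^2\big)^{1/2}\le3C_2\eta\delta. \tag{16}
$$

*Step 3: reducing $B_1$ to individual sensors.* For any real matrix $M\in\mathbb R^{m\times p}$, the entries of $J(u)^\top M\phi(u)$ lie in the span of $\psi(u)$. This defines a linear map $\Lambda$ by

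$$
J(u)^\top M\phi(u)=\Lambda(M)\psi(u).
$$

To bound $\Lambda$, let $\xi\in\mathbb R^n$ have independent entries equal to $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. The entries of $\psi(\xi)$ are orthonormal, and $\|\xi\|\le2b\sqrt n$. By Assumption 2,

$$
\|\Lambda(M)\|_F^2=\mathbb E\|J(\xi)^\top M\phi(\xi)\|^2\le4L^2\|M\|_F^2 .
$$

Let $V=\operatorname{av}_ta_t\psi(u'_t)^\top$. For every $M$, we have $\langle M,B_1\rangle=\langle\Lambda(M),V\rangle$. Thus $B_1=\Lambda^*(V)$. Since $\Lambda$ is a fixed linear map,

$$
\|B_1\|_F^2\preceq4L^2\|V\|_F^2. \tag{17}
$$

*Step 4: using sparsity in time.* Fix a row $i$, and set

$$
c=\operatorname{av}_tA_{it}\psi(u'_t),\qquad z_t=\langle c,\psi(u'_t)\rangle,\qquad \mu=\operatorname{av}_t|A_{it}|^{4/3}.
$$

Then $c^\top$ is the $i$-th row of $V$, and $\|c\|^2=\operatorname{av}_tA_{it}z_t$. Two applications of Cauchy–Schwarz give

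$$
\|c\|^8\preceq\mu^2\big(\operatorname{av}_t|A_{it}|^{2/3}z_t^2\big)^2\preceq\mu^3\operatorname{av}_tz_t^4 .
$$

These polynomials have degree at most $8(2k-1)<16k$, so we may substitute this $c$ in (6b). Together with (2), this yields

$$
\big(\tilde{\mathbb E}\|c\|^4\big)^2\le\tilde{\mathbb E}\|c\|^8\le K\mu^3\,\tilde{\mathbb E}\|c\|^4 .
$$

Hence $\tilde{\mathbb E}\|c\|^2\le(\tilde{\mathbb E}\|c\|^4)^{1/2}\le\sqrt K\mu^{3/2}$. Summing over the rows gives $[\![V]\!]\le K^{1/4}\|A\|_{\rm row}$. By (14) and (17),

$$
[\![B_1]\!]\le4LK^{1/4}\eta\delta. \tag{18}
$$

*Step 5: using redundancy.* Combining (15), (16) and (18) gives $\rho^2\le C_3\eta\delta^2$, where

$$
C_3=2C_1(3C_2+4LK^{1/4})+8LC_2
$$

does not depend on $\eta$. The vector $a_t-(0,J(u_t)a_t)$ is a tangent vector at $x_t$. Assumption 3 and the triangle inequality give

$$
\gamma\|a_t\|\le\|a_t\|_1/\sqrt d+2\|J(u_t)a_t\| .
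$$

Consequently,

$$
\gamma\|A\|_{\rm rms}\le\|A\|_{\rm col}+2\rho\le2\big(\eta+\sqrt{C_3\eta}\big)\delta .
$$

Any positive $\eta\le1/(4\sqrt k)$ with $\eta+\sqrt{C_3\eta}\le\gamma/24$ proves the lemma. ∎

*Proof of Theorem 1.* Work on the event of Lemma 1, which does not involve $F$, $E$ or $N$. We show by induction that every iteration starts with $\|\hat X-X\|_{\rm rms}\le\delta/6$.

This holds initially, because Assumption 2 gives $\|x_t\|\le3Lb\sqrt n$. Within the loop we have $\nu\le\eta\delta/6$, so Lemmas 2, 3 and 5 apply in turn. The iteration ends with

$$
\|\hat\Theta-\Theta\|_F\le C_1\delta,\qquad\|\hat X-X\|_{\rm rms}\le\delta/12 .
$$

Halving $\delta$ restores the induction hypothesis. The number of iterations follows from the initial value of $\delta$. The last iteration has $\delta<12\nu/\eta$, which gives the error bound with $C=(12C_1+1)/\eta$. ∎

## 5 Applications

### 5.1 Dense multiaffine relations

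Assumptions 2 and 3 do not require a dominant linear part. They hold for typical models with no linear part at all, for any fixed ratio of outputs to inputs.

**Proposition 2.** *Fix $\kappa\ge1$ and let $n/\kappa\le m\le\kappa n$. Let*

$$
F_l(u)=n^{-k/2}\sum_{|S|=k}G_{lS}\,u^S,\qquad l=1,\dots,m,
$$

*where the $G_{lS}$ are independent standard normal variables, independent of the inputs. Under Assumption 1, Assumptions 2 and 3 hold with probability at least $1-CTe^{-cn}$. The constants $L,\gamma,c,C$ depend only on $k,b,\kappa$.*

*Proof.* We may assume that $n$ is large. Consider the multilinear form

$$
\mathcal T(z,w_1,\dots,w_k)=\sum_l\ \sum_{i_1,\dots,i_k\text{ distinct}}G_{l\{i_1,\dots,i_k\}}\,z_l\,w_{1,i_1}\cdots w_{k,i_k}.
$$

At unit vectors, it is a centered normal variable with variance at most $k!$. Its supremum over unit vectors is at most twice its maximum modulus over a product of $1/(2k+2)$-nets, which has $e^{O(n)}$ points. The supremum is therefore $O(\sqrt n)$ with probability at least $1-e^{-n}$. Since

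$$
z^\top\nabla F(u)v=\frac{n^{-k/2}}{(k-1)!}\,\mathcal T(z,v,u,\dots,u)
$$

and $F(0)=0$, Assumption 2 follows.

Fix $t$ and write $u=u_t$. By Hoeffding's inequality, $\|u\|^2\ge n/2$ with probability at least $1-e^{-cn}$. In that case, at least $n/(4b^2)$ entries satisfy $u_i^2\ge1/4$. Given $u$, the rows of $\nabla F(u)$ are independent, identically distributed centered normal vectors. If $v$ has at most $\sigma d$ nonzero entries, each entry of $\nabla F(u)v$ has variance

$$
n^{-k}\sum_{|S|=k}\Big(\sum_{i\in S}v_iu^{S\setminus\{i\}}\Big)^2
\ge\frac{c_1}n\|v\|^2-\frac{b^{2k-2}}{n^2}\|v\|_1^2
\ge\frac{c_1}{2n}\|v\|^2 .
$$

The first inequality separates diagonal and off-diagonal terms. The second holds for a small enough constant $\sigma$, because $\|v\|_1^2\le\sigma d\|v\|^2$.

Let $I$ be a set of $\lfloor\sigma d\rfloor$ sensors. Consider the submatrix of $\nabla F(u)$ formed by the outputs outside $I$ and the inputs in $I$. A standard normal $m_1\times n_1$ matrix has smallest singular value at least $\sqrt{m_1}-\sqrt{n_1}-\tau$ with probability at least $1-e^{-\tau^2/2}$ (Davidson and Szarek, 2001). For small $\sigma$, our submatrix thus has smallest singular value at least a constant $c_2>0$, with probability at least $1-e^{-m/32}$. There are at most $e^{\sigma d\log(e/\sigma)}$ sets $I$. After decreasing $\sigma$, the bound holds for all of them with probability at least $1-e^{-cn}$.

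For $w=(v,\nabla F(u)v)$, let $I$ index the largest entries of $w$ in absolute value. Then $c_2\|v_I\|\le(1+L)\|w_{I^c}\|$, so

$$
\|w\|\le(1+L)\|v\|\le C\|w_{I^c}\|\le C\|w\|_1/\sqrt{|I|}.
$$

A union bound over $t$ proves Assumption 3. ∎

For these models, the covariance of $x_t$ is $\operatorname{diag}(I,\Theta\Theta^\top)$, and $\Theta\Theta^\top$ is close to $I/k!$ with high probability. The data therefore have no low-rank structure.

The lifted samples $(\phi(u_t),y_t)$ do lie in a subspace, but its codimension is only $m$. This subspace contains a nonzero vector with at most $m+1$ nonzero entries, so as a linear code it corrects at most $m/2$ arbitrary errors. That covers only a bounded number of wrong inputs. For $k=2$, Theorem 1 corrects a number proportional to $n$.

### 5.2 Volterra systems from a single record

Consider a second-order system with memory $\ell$,

$$
y(\tau)=\sum_{0\le i<\ell}A_iw(\tau-i)+\sum_{0\le i<j<\ell}H_{ij}\big(w(\tau-i)\otimes w(\tau-j)\big).
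$$

Let the input $w(\tau)\in\mathbb R^{n_0}$ have independent entries as in Assumption 1. From a record of length $\ell T$, take $u_t=(w(t\ell),\dots,w(t\ell-\ell+1))$ and $y_t=y(t\ell)$. The windows are disjoint, so Assumption 1 holds with $n=\ell n_0$.

Suppose that at each instant at most $\varepsilon n_0$ input readings and $\varepsilon m$ output readings are wrong. Suppose also that each sensor is wrong at most a fraction $\varepsilon/\ell$ of the time, and that the other readings are exact. Then Assumption 4 holds. Under Assumptions 2 and 3, Theorem 1 recovers all the kernels $A_i$ and $H_{ij}$, even if no instant of the record is clean.

## 6 Conclusions

Consider a bilinear model of bounded gain that can stably correct a constant fraction of sensor errors when it is known. We have shown that, under white excitation, it can correct a smaller constant fraction when it is unknown. Both the model and the data are recovered in polynomial time, without an initial estimate or a single clean sample.

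Three limitations remain. For degree three and higher, we prove tolerance of order $\sqrt n$ wrong inputs per sample, and we do not know whether a constant fraction is possible in polynomial time. The excitation conditions are verified only for independent inputs, which excludes general state trajectories. Finally, the sample size and the SDPs are far too large for direct use. It remains open whether a reweighted least-squares method, such as that of Brouillon et al. (2024), can achieve the same guarantee.

## Appendix

### Proof of Lemma 1

We use the matrix Chernoff inequalities (Tropp, 2012). Let $M_t$ be independent positive semidefinite $q\times q$ matrices of norm at most $R$.

- If $\operatorname{av}_t\mathbb EM_t\preceq I$, then $\operatorname{av}_tM_t\preceq2I$ except with probability at most $qe^{-T/(3R)}$.
- If $\operatorname{av}_t\mathbb EM_t=I$, then $\operatorname{av}_tM_t\succeq\frac12I$ except with probability at most $qe^{-T/(8R)}$.

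**Part (a).** Assumption 1 gives $\mathbb E\phi(u_t)\phi(u_t)^\top=I$ and $\|\phi(u_t)\|^2=O(n^k)$, so both inequalities apply.

**Part (b).** We first adapt the induction of Barak et al. (2012). For $f=\sum_\alpha c_\alpha\prod_i\chi_{\alpha_i}(u_i)$ with $\alpha\in\{0,1,2\}^n$, define

$$
Q(f)=\sum_\alpha\lambda^{|\operatorname{supp}\alpha|}c_\alpha^2,\qquad\lambda=10b^8 .
$$

We claim that $\mathbb E[f^2g^2]\preceq Q(f)Q(g)$, as polynomials in the coefficients of any two such functions. This is an equality for $n=0$.

For the induction step, write $f=\sum_{i=0}^2\chi_i(u_n)f_i$ and $g=\sum_{j=0}^2\chi_j(u_n)g_j$, and set $w_{ij}=f_ig_j$. The variables $\chi_1(u_n)$ and $\chi_2(u_n)$ have mean zero and modulus at most $b^2$. Taking the expectation over $u_n$ gives

$$
\mathbb E_{u_n}[f^2g^2]=w_{00}^2+2\sum_{i,j\ge1}\mathbb E[\chi_i\chi_j]\,w_{00}w_{ij}
+\mathbb E_{u_n}\Big(\sum_{(i,j)\ne(0,0)}\chi_i\chi_jw_{ij}\Big)^2 .
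$$

For the middle term, use $\pm2w_{00}w_{ij}=\pm2w_{i0}w_{0j}\preceq w_{i0}^2+w_{0j}^2$. For the last term, use Cauchy–Schwarz. This yields

$$
\mathbb E_{u_n}[f^2g^2]\preceq w_{00}^2+(2b^4+8b^8)\sum_{(i,j)\ne(0,0)}w_{ij}^2 .
$$

Now take the expectation over the other variables, which preserves $\preceq$, and apply the induction hypothesis to each $\mathbb Ew_{ij}^2$. The claim follows from $Q(f)=Q(f_0)+\lambda Q(f_1)+\lambda Q(f_2)$. In particular,

$$
\mathbb E\langle c,\psi(u_t)\rangle^4\preceq\lambda^{4k-2}\|c\|^4 .
$$

Let $z_t=\psi(u_t)\otimes\psi(u_t)$ and $\Sigma=I+\operatorname{av}_t\mathbb Ez_tz_t^\top$. The matrices $\Sigma^{-1/2}z_tz_t^\top\Sigma^{-1/2}$ have norm at most $\|\psi(u_t)\|^4=O(n^{4k-2})$. The first Chernoff inequality gives $\operatorname{av}_tz_tz_t^\top\preceq2\Sigma$. Evaluating both quadratic forms at $c\otimes c$ proves (b) with $K=2+2\lambda^{4k-2}$.

**Part (c).** Let $g$ be uniform on $\{-b,b\}^n$, and set $\mathcal N(P)=\mathbb E\|\nabla P(g)\|$. For unit vectors $z$ and $v$, write

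$$
z^\top\nabla P(u)v=a_0+\sum_ia_iu_i/b .
$$

On $[-b,b]^n$, this is at most $\sqrt{n+1}\,\|a\|$. By Khintchine's inequality, its expected modulus at $g$ is at least $\|a\|/\sqrt3$. Hence

$$
\|\nabla P(u)\|\le\sqrt{3(n+1)}\,\mathcal N(P)\qquad\text{for }u\in[-b,b]^n. \tag{19}
$$

In particular, $\mathcal N$ is a norm on the maps $P$ with zero constant term, a space of dimension at most $mp$.

Given $u_t$, round its entries independently to $\pm b$ without changing their means. The resulting vector has the law of $g$. Since $\nabla P$ is affine, Jensen's inequality gives $\mathbb E\|\nabla P(u_t)\|\le\mathcal N(P)$.

Take a $0.1$-net of the unit sphere of $\mathcal N$, with at most $21^{mp}$ points. By (19) and Hoeffding's inequality, except with probability $3\cdot21^{mp}e^{-cT/n}$, every point of the net satisfies

$$
\operatorname{av}_t\|\nabla P(u_t)\|\le1.1,\qquad 0.9\le\operatorname{av}_t\|\nabla P(g_t)\|\le1.1 .
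$$

Both averages are seminorms in $P$. On the whole unit sphere they are therefore at most $1.1/0.9=11/9$, and the second is at least $0.9-0.1\cdot11/9=7/9$. This proves (c).

For $k=2$, we have $nmp=O(d^4)$. Thus, for $T\ge C_0d^{4k-2}\log d$ and $C_0$ large enough, the failure probabilities of the three parts sum to at most $1/d$. ∎
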